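# How Many Teachers Does Repeated Self-Distillation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression with a design of rank $r$, repeated self-distillation can lower the excess risk of tuned ridge regression by a factor of order $r$, and a student loses nothing by consulting only its predecessor. Both facts assume exact training. We determine what remains when each training run adds a random error of relative size $\delta$. The answer depends on the number $m$ of earlier models that a student may consult. With one teacher, the factor $r$ falls to a polylogarithm for most signal directions, on every design and for any number of steps. Two teachers recover it at polynomial precision, and further teachers help only polynomially. For wide random-feature networks redrawn at each generation, the factor $r$ takes width $e^{\Theta(r)}$ with one teacher and $O(r^4)$ with two. When the learner's regularization is frozen, unlimited steps with $m$ teachers are worth $\Theta(m\log(1/\delta))$ exact steps on power-law targets, and the gain jumps from logarithmic to polynomial at the eigenvalue $1/m^2$.

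## 1 Introduction

Self-distillation (SD) retrains a model on its own training inputs, using a mixture of the true labels and an earlier model's predictions. The student often beats its teacher, and the procedure can be repeated. In experiments, the improvement levels off after a few generations [7].

The theory for linear models promises much more. Pareek, Du and Oh [15] showed that $r$ steps of SD attain the best spectral shrinkage estimator whenever the singular values of the design are distinct. This can beat ridge by a factor of order $r$. They also showed that consulting all earlier models gives the same estimators as consulting the last one [15, Appendix C.1]. They noticed that the optimal weights solve an ill-conditioned system, and left the effect unquantified [15, Remark 4.2].

A real student is trained from a new seed or on sampled data, so it is never the exact minimizer of its objective. Later generations inherit its error and may amplify it. We therefore ask: *which gains from repeated self-distillation survive inexact training?*

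**Contributions.** Our impossibility results hold for any number of steps and any real weights, even weights chosen with knowledge of the true parameter.

- We prove an exponential separation between one and two teachers (Theorem 1), and apply it to finite-width random-feature networks (Corollary 1).
- We characterize the attainable risk on every instance, up to polynomial changes in precision. One teacher reaches the bounded analytic filters (Theorem 2). Two teachers reach the Lipschitz filters, and no number of teachers reaches more in polynomially many steps (Theorem 3).
- For a frozen learner, we find the trade-off between teachers, precision and useful steps (Theorem 4), and a sharp threshold for the eigendirections that $m$ teachers can isolate (Theorem 5).

## 2 Related Work

**Theory of self-distillation.** Mobahi et al. [13] view repeated SD as increasing regularization, and Das and Sanghavi [3] show that one step can beat tuned ridge. After [15], Dang et al. [2] analyzed unconstrained weights under random design. Lecoiu et al. [10] proved that multi-step SD is optimal among spectral shrinkage rules for spiked covariances, and approaches that optimum for general ones. Lu et al. [12] fit polynomial filters from data. These results concern exactly computed fits. Work on model collapse [5, 8] does add fresh noise at each generation, and compares replacing data with accumulating it. It analyzes particular retraining rules, whereas we optimize over all schedules.

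**Stable polynomial filtering.** Frostig et al. [6] and Allen-Zhu and Li [1] build spectral filters from inexact ridge solves. The latter observe that monomial expansions can be unstable, and prove that Clenshaw's recurrence is stable. That recurrence stores vectors which mix all earlier outputs, so in our terms it uses unboundedly many teachers. Musco et al. [14] study the Lanczos method in finite precision. Our lower bounds cover every recurrence with a given memory.

We borrow several classical ideas. Proposition D.1 combines Clenshaw's recurrence with the blocking of Paterson and Stockmeyer [16]. The schedule in Theorem 3 uses a Nesterov-type extrapolation. The constant $1/m^2$ comes from Lorentz's theorem on incomplete polynomials and its sharpness [11, 17, 9]; we prove the versions we need. A related quadratic dependence on memory appears for time-invariant delayed feedback [4].

## 3 Problem formulation and background

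### 3.1 Linear regression

We use the fixed design model of [15]. The responses are $\mathbf Y=\mathbf X^\top\theta^\star+\boldsymbol\eta$, where $\mathbf X\in\mathbb R^{d\times n}$ and $\boldsymbol\eta$ has mean zero and covariance $\gamma^2I_n$. Write $\mathbf X=\sum_{j\le r}s_j\mathbf u_j\mathbf v_j^\top$ with $s_1\ge\dots\ge s_r>0$, and put $\kappa=s_1^2/s_r^2$.

We identify a model $\theta$ with its predictions $f\in\mathbb R^r$, given by $f_j=s_j\langle\theta,\mathbf u_j\rangle$. Let $\mu$ correspond to $\theta^\star$, and let $y_j=\langle\mathbf Y,\mathbf v_j\rangle$. Define
$$\mathcal E:=n\cdot\mathrm{ExcessRisk}=\mathbb E\|f-\mu\|^2,\qquad Q:=\mathbb E\|y\|^2=\|\mu\|^2+r\gamma^2 .$$
Ridge regression maps labels $z$ to $A_\lambda z$, where $A_\lambda=\operatorname{diag}\big(s_j^2/(s_j^2+\lambda)\big)$. A *filter* $p\in\mathbb R^r$ gives the estimator $(p_jy_j)_j$, whose risk is
$$R(p)=\sum_j(1-p_j)^2\mu_j^2+\gamma^2\sum_jp_j^2 .$$
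The minimizer is the oracle filter $p_j^\star=\mu_j^2/(\mu_j^2+\gamma^2)$ of [15, Theorem 4].

### 3.2 Self-distillation with $m$ teachers

A *$k$-step schedule with $m$ teachers* produces
$$z_t=b_ty+\sum_{i=1}^m\xi_{t,i}f_{t-i},\qquad f_t=A_{\lambda_t}z_t+e_t,\qquad t=0,\dots,k, \tag{1}$$
and outputs $f_k$. Here $f_t=0$ for $t<0$, and $e_t$ is the training error. The real weights and the penalties $\lambda_t>0$ are deterministic, and may depend on $(\mathbf X,\theta^\star,\gamma)$ and on the noise level. The case $m=1$ contains the repeated SD of [15], and $m=k$ contains their full SD.

We do not require the weights of a step to sum to one. Imposing this, and rescaling the last model by a scalar, gives the same optimal risk (Appendix A).

### 3.3 Inexact training

**Assumption 1.** For some $\delta\in(0,1/2]$, conditionally on $y$ and $e_0,\dots,e_{t-1}$, the error $e_t$ has mean zero and covariance $\frac{\delta^2}{r}\|A_{\lambda_t}z_t\|^2I_r$.

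The error is relative, so enlarging the labels cannot remove it. We write $\mathcal E_m(\delta)$ for the infimum of $\mathcal E$ over $m$-teacher schedules **of all lengths**.

**Remark 3.1.** Exact isotropy is not needed. Suppose the conditional covariance lies between those prescribed for $\delta_-$ and $\delta_+$. Then the risk of each schedule lies between its risks at $\delta_-$ and $\delta_+$ (Appendix A). For example, isotropic noise of relative size $\delta$ added to $z_t$ before an exact fit gives $\delta_\pm=\kappa^{\pm1}\delta$.

## 4 Main results for linear regression

The constants $c,C>0$, and those implicit in $\asymp$, are absolute unless a dependence is stated.

### 4.1 A second teacher improves the gain exponentially

The large gains in [15] occur when $\theta^\star$ is parallel to one eigenvector. Let *instance $j$* have $\theta^\star\parallel\mathbf u_j$ and $\|\mu\|^2=r\gamma^2$. Its gain is
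$$\Gamma_m(j)=r\gamma^2/\mathcal E_m(\delta).$$
Tuned ridge has risk at most $r\gamma^2$ on this instance. If $\kappa\le2$, its risk is at least $r\gamma^2\min_a\{(1-a)^2+a^2/4\}=r\gamma^2/5$. With exact training and distinct singular values, one teacher gives the gain $r+1$ for every $j$.

Call the design *regular* if $\kappa\le2$ and $c_0/r\le(s_j^2-s_{j+1}^2)/s_1^2\le1/(c_0r)$ for all $j<r$.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) For every design,*
$$\frac1r\sum_{j=1}^r\Gamma_1(j)\le C\log^2(\kappa r/\delta).$$

*(b) For a regular design, with constants depending on $c_0$,*
$$\Gamma_1(j)\asymp\min\{r,\log(1/\delta)\}\quad\text{for }r/3\le j\le2r/3,$$
$$\Gamma_2(j)\ge c\min\{r,\delta^{-2/3}\}\quad\text{for all }j.$$
*Both lower bounds are attained with any one fixed penalty $\lambda\in[s_1^2/2,\,2s_1^2]$.*

The proof is in Appendix E. In the middle of the spectrum, a gain of order $r$ requires $\delta=e^{-\Omega(r)}$ with one teacher, while $\delta=r^{-3/2}$ suffices with two. The two-teacher schedule is simple. With $\alpha=s_j^2/(s_j^2+\lambda)$, it alternates between the labels $f_{t-1}/\alpha$ and $(2f_{t-2}-f_{t-1})/\alpha$.

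The separation also appears when finite width is the only source of error. Let each generation draw a new matrix $F\in\mathbb R^{N\times d}$ with independent $\mathcal N(0,1/N)$ entries. It then fits the top layer $w$ of $x\mapsto\langle w,Fx\rangle$ by exact ridge regression with penalty $s_1^2$.

**Corollary 1.** *Take a regular design with $\kappa\le3/2$, a width $N\ge Cr^2$, and $r/3\le j\le2r/3$. The best gain of these networks on instance $j$ is $\asymp\min\{r,\log N\}$ with one teacher, and at least $c\min\{r,(N/r)^{1/3}\}$ with two. The constants depend on $c_0$.*

**Remark 4.1.** The leading direction $j=1$, used in [15, Theorem 1], is an exception. On a regular design, rescaled pure distillation is the power method for that direction. By Lemma A.2, about $1/\delta$ steps give $\Gamma_1(1)\ge c\min\{r,1/\delta\}$.

### 4.2 One teacher reaches the analytic filters and no others

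We now consider arbitrary instances. Put $\rho_m(\delta)=\sqrt{\mathcal E_m(\delta)/Q}$. For a set $\mathcal F$ of filters, put $\rho(\mathcal F)=\inf_{p\in\mathcal F}\sqrt{R(p)/Q}$.

Let $\mathcal H(M)$ be the set of functions holomorphic on $\{\operatorname{Re}\zeta>-1/M\}$, real on the real axis, and bounded by $M$. Set $\zeta_j=s_1^2/s_j^2-1$ and
$$\mathcal A(M)=\{(F(\zeta_j))_{j\le r}:F\in\mathcal H(M)\}.$$

**Theorem 2.** *For every instance, $\varepsilon\in(0,1]$ and $M\ge1$,*
$$\rho_1(\delta)\ge\rho\big(\mathcal A(12\kappa^2r^{3/2}\delta^{-3}\varepsilon^{-2})\big)-\varepsilon,$$
$$\rho_1(\delta)\le\rho(\mathcal A(M))+\varepsilon\qquad\text{if }\delta\le(\varepsilon/(2\kappa M))^{C}.$$

**Proof sketch.** With one teacher, an error is passed on through a product of ridge matrices, and such a product is largest on $\mathbf u_1$. Small risk therefore bounds the contribution of every step at $\zeta=0$. Each ridge factor is no larger on the right half-plane than at $\zeta=0$, so the bound extends there. A pigeonhole argument removes the dependence on $k$. Appendix B has the full proof.

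### 4.3 Two teachers are sufficient

Let $\mathcal L(M)$ be the set of $p\in[0,1]^r$ with $|p_i-p_j|\le M|\log(s_i/s_j)|$ for all $i,j$.

**Theorem 3.** *Take any instance, $\varepsilon\in(0,1]$ and $M\ge1$.*

*(a) Every $k$-step schedule, with any number of teachers, satisfies*
$$\sqrt{\mathcal E/Q}\ge\rho\big(\mathcal L(2r\sqrt{k+1}/\delta)\big).$$

*(b) If $\delta\le(\varepsilon/(2\kappa M))^C$, then $\rho_2(\delta)\le\rho(\mathcal L(M))+\varepsilon$. This is achieved in at most $(2\kappa M/\varepsilon)^C$ steps, with a single penalty and labels*
$$z_t=2f_{t-1}-f_{t-2}+b_ty. \tag{2}$$

The proof is in Appendix C. Together, the two parts show that two teachers can imitate any schedule at polynomial cost in steps and precision. By Theorem 1, one teacher cannot.

If $\log(s_j/s_{j+1})\ge\Delta$ for all $j$, the oracle filter lies in $\mathcal L(1/\Delta)$. The precision needed by two teachers is thus polynomial in the singular gap.

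### 4.4 With a frozen learner, $m$ teachers are worth $m\log(1/\delta)$ exact steps

Theorem 3 uses a small penalty, which a fixed training recipe may not offer. We now replace each $A_{\lambda_t}$ in (1) by one matrix $A=\operatorname{diag}(a_j)$ with $1>a_1\ge\dots\ge a_r>0$. Examples are ridge with a frozen penalty and gradient descent with a frozen stopping time. Write $\mathcal E_m^A$ and $\Gamma_m^A$ for the optimal risk and gain. For an interval $I$, let $\nu(I)=\sum_{a_j\in I}\mu_j^2/\|\mu\|^2$.

**Theorem 4.** *Fix $\beta\ge1$ and $c_0\in(0,1]$, and let the constants depend only on these. Put $K=m\log(1/\delta)$. Suppose that:*

1. *$\delta\le(2m)^{-C}$ and $r\gamma^2\le\|\mu\|^2$;*
2. *$\nu([0,t])\le t^\beta/c_0$ for all $t>0$;*
3. *each interval $I\subset[0,1]$ of length at least $(CK)^{-2}$ contains at least $\delta r$ of the $a_j$, and has $\nu(I)\ge c_0|I|^\beta$.*

*Then*
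$$c\,\|\mu\|^2K^{-2\beta}\le\mathcal E_m^A(\delta)\le C\|\mu\|^2K^{-2\beta}+r\gamma^2 .$$

Conditions 2 and 3 hold, for example, when $a_j=1-j/(r+1)$, $\mu_j^2\propto a_j^{\beta-1}$ and $r\ge1/\delta$. The proof, in Appendix F, also shows that $k\le K$ steps of *exact* SD obey the same bounds with $k$ in place of $K$. So the improvement stops, up to constants, after order $m\log(1/\delta)$ generations, however small the label noise is.

### 4.5 The gain jumps at the eigenvalue $1/m^2$

**Theorem 5.** *Let $r\ge1/\delta$, and suppose $c_0/r\le a_l-a_{l+1}\le1/(c_0r)$ for $0\le l\le r$, where $a_0=1$ and $a_{r+1}=0$. Let $a_j=\alpha$. With constants depending on $m$, $\alpha$ and $c_0$,*
$$\Gamma_m^A(j)\asymp\log(1/\delta)\quad\text{if }\alpha<1/m^2,$$
$$c\,\delta^{-2/3}\le\Gamma_m^A(j)\le1+\delta^{-2}\quad\text{if }\alpha>1/m^2 .$$

**Proof sketch.** Information that is $l$ steps old has passed through the learner between $l/m$ and $l$ times. It is therefore multiplied by a polynomial in $A$ of degree at most $l$ that vanishes to order at least $l/m$ at zero. To keep the noise small, this polynomial must be moderate on $[0,1]$. It is then exponentially small below $1/m^2$, so the schedule forgets its past on that part of the spectrum. Above $1/m^2$, a Gegenbauer polynomial gives a stable cycle that peaks at $\alpha$. Appendix F has the full proof.

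## 5 Conclusion

With exact training, the number of teachers does not affect what repeated SD can achieve. With inexact training, a second teacher can improve the gain exponentially. For a frozen learner, the number of useful generations is proportional to the number of teachers and to the bits of precision. This gives one mechanism for the saturation seen in practice, and suggests supervising each student with several predecessors.

Our analysis is confined to linear learners with fixed design, and to weights that do not depend on the realized noise. We have not optimized the polynomial exponents, treated the case $\alpha=1/m^2$, or run experiments.

## A Notation and basic facts

Filters act entrywise. Put
$$\|p\|_y^2=\sum_jp_j^2\,\mathbb Ey_j^2,\qquad\|p\|_{\rm av}^2=\frac1r\sum_jp_j^2 .$$
By the triangle inequality, $\sqrt R$ is $1$-Lipschitz for $\|\cdot\|_y$. Also $\|p\|_y\le\sqrt Q\max_j|p_j|$. For a polynomial, $\|q\|_\infty$ is the maximum of $|q|$ on $[0,1]$.

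Let $A_t$ be the learner at step $t$. Define the mean filters and the error responses by
$$p_t=A_t\Big(b_t+\sum_i\xi_{t,i}p_{t-i}\Big),\qquad W_{u,u}=1,\qquad W_{t,u}=A_t\sum_i\xi_{t,i}W_{t-i,u}\quad(t>u),$$
where $p_t=0$ for $t<0$ and $W_{t,u}=0$ for $t<u$. Put $G_u=W_{k,u}$ and $n_t^2=\mathbb E\|A_tz_t\|^2$. Then $\mathbb E\|f_t\|^2=(1+\delta^2)n_t^2\le4n_t^2$.

**Lemma A.1.** *Every schedule satisfies*
$$n_t^2=\|p_t\|_y^2+\delta^2\sum_{u<t}n_u^2\|W_{t,u}\|_{\rm av}^2,\qquad\mathcal E=R(p_k)+\delta^2\sum_{u\le k}n_u^2\|G_u\|_{\rm av}^2. \tag{3}$$

*Proof.* By linearity, $f_t=p_ty+\sum_{u\le t}W_{t,u}e_u$. The errors are martingale differences given $y$, so all cross terms vanish. ∎

Under the hypothesis of Remark 3.1, each error term in (3) has its factor $\delta^2$ replaced by a number in $[\delta_-^2,\delta_+^2]$. Induction on $t$ proves that remark.

**Lemma A.2.** *Suppose all entries of all $W_{t,u}$ are at most $B$ in absolute value, and those of all $p_t$ are at most $H$. If $\delta^2(k+1)B^2\le1/2$, then*
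$$\mathcal E\le R(p_k)+2\delta^2(k+1)B^2H^2Q .$$

*Proof.* Induction in (3) gives $n_t^2\le2H^2Q$. Substitute this in the formula for $\mathcal E$. ∎

**Trivial bounds.** On instance $j$, the zero schedule has risk $r\gamma^2$, and the oracle has risk $\gamma^2r/(r+1)$. The last term of (3) gives $\mathcal E\ge r\gamma^2\min_x\{(1-x)^2+\delta^2x^2\}$. Hence
$$1\le\Gamma\le\min\{r+1,\ 1+\delta^{-2}\}. \tag{4}$$
When proving bounds on $\Gamma$ up to constants, we may therefore assume that $\delta$ is small.

**Weights summing to one.** Define scalars $\pi_t=b_t+\sum_i\xi_{t,i}\pi_{t-i}$, with $\pi_t=0$ for $t<0$. An arbitrarily small change in the $b_t$ makes $\pi_0,\dots,\pi_k$ nonzero, and (3) is continuous in the weights. The models $f_t/\pi_t$ then follow a schedule with weights $b_t/\pi_t$ and $\xi_{t,i}\pi_{t-i}/\pi_t$, which sum to one. They still satisfy Assumption 1.

**Classical inequalities.** Let $q$ have degree at most $D$, where $D\ge1$, and let $S$ be the maximum of $|q|$ on an interval $I$.

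- *Markov:* $|q'|\le2D^2S/|I|$ on $I$. Hence $|q|\ge S/2$ on a subinterval of length $|I|/(4D^2)$.
- *Bernstein:* for $I=[-1,1]$, $|q'(u)|\le DS/\sqrt{1-u^2}$.
- *Bernstein's growth bound:* for $I=[0,1]$ and $a\in\mathbb C$, $|q(a)|\le S(\sqrt{|a|}+\sqrt{1+|a|})^{2D}\le Se^{2D\sqrt{|a|}}$.

We write $T_l$ and $U_l$ for the Chebyshev polynomials of the first and second kind.

## B Proof of Theorem 2

**Lemma B.1.** *Let a one-teacher schedule have $\mathcal E\le Q$. Fix $i\le r$ and $\varepsilon\in(0,1]$. Put $V=\sqrt{r/i}/\delta$ and $M=12\kappa^2V^3/\varepsilon^2$. Then some $F\in\mathcal H(M)$ satisfies*
$$\sum_{j\ge i}\big(p_{k,j}-F(s_i^2/s_j^2-1)\big)^2\,\mathbb Ey_j^2\le\varepsilon^2Q .$$

*Proof.* View filters as functions of $s$, and write $\xi_t=\xi_{t,1}$. Then
$$G_t=\prod_{l>t}\xi_lA_l,\qquad p_k=\sum_tb_tA_tG_t .$$
The function $|G_t|$ is nondecreasing in $s$. With $g_t=|G_t(s_i)|$, this gives $\|G_t\|_{\rm av}^2\ge(i/r)g_t^2$. By (3),
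$$\sum_tg_t^2n_t^2\le V^2Q. \tag{5}$$

All entries of $A_t$ are within a factor $\kappa$ of $A_t(s_i)$. Take $L^2$ norms in $b_tA_ty=A_tz_t-\xi_tA_tf_{t-1}$ and multiply by $g_t$. Since $g_{t-1}=|\xi_t|A_t(s_i)g_t$, we get
$$|b_t|A_t(s_i)g_t\sqrt Q/\kappa\le g_tn_t+2\kappa g_{t-1}n_{t-1},$$
where $n_{-1}=0$. So $\beta_t:=b_tA_t(s_i)G_t(s_i)$ satisfies $|\beta_t|\le3\kappa^2V$.

Let $L=\lceil V^2/\varepsilon^2\rceil$. If $k<L$, put $T=-1$. Otherwise, by (5), one of the last $L$ indices $T$ has $g_Tn_T\le\varepsilon\sqrt Q$. Set $F=\sum_{t>T}b_tA_tG_t$. Then $p_k-F=G_Tp_T$. On the coordinates $j\ge i$, this has $\|\cdot\|_y$-norm at most $g_Tn_T\le\varepsilon\sqrt Q$.

In the variable $\zeta=s_i^2/s^2-1$, we have $A_l(s)/A_l(s_i)=(1+\eta_l\zeta)^{-1}$, where $\eta_l=\lambda_l/(s_i^2+\lambda_l)\in(0,1)$. Thus
$$F(\zeta)=\sum_{t>T}\beta_t\prod_{l=t}^k(1+\eta_l\zeta)^{-1}.$$
There are at most $L$ terms, each with at most $L$ factors. For $\operatorname{Re}\zeta>-1/(2L)$, each product has modulus at most $(1-1/(2L))^{-L}\le2$. So $|F|\le6L\kappa^2V\le M$ there. Since $M\ge2L$, we have $F\in\mathcal H(M)$. ∎

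**Lower bound.** The zero schedule has risk below $Q$, so only schedules with $\mathcal E\le Q$ matter. Apply Lemma B.1 with $i=1$, and use $\mathcal E\ge R(p_k)$.

**Upper bound.** Let $F\in\mathcal H(M)$ and $\eta=\varepsilon/(8\kappa^2M^2)$. Choose $\lambda$ with $\lambda/(s_1^2+\lambda)=\eta$. The entries of $A_\lambda/(1-\eta)$ are $w_j=(1+\eta\zeta_j)^{-1}$.

The function $\tilde F(w)=F((1-w)/\eta)$ is holomorphic and bounded by $M$ for $|w|<1+\eta/M$. Its Taylor coefficients $c_l$ are real, with $|c_l|\le M(1+\eta/M)^{-l}$. We have $\tilde F(w_j)=F(\zeta_jw_j)$, $0\le\zeta_j\le\kappa$ and $0\le1-w_j\le\eta\kappa$. Cauchy's estimate gives $|F'|\le M^2$ on $[0,\infty)$. Therefore
$$|w_j\tilde F(w_j)-F(\zeta_j)|\le\eta\kappa M+\eta\kappa^2M^2\le\varepsilon/4 .$$
Truncating $\tilde F$ at a suitable degree $k\le(2\kappa M/\varepsilon)^C$ costs at most another $\varepsilon/4$.

The labels $z_t=(c_{k-t}y+f_{t-1})/(1-\eta)$ give $p_k=\sum_{l\le k}c_lw^{l+1}$. Lemma A.2 applies with $B=1$ and $H=(k+1)M$. For the stated $\delta$, its error term is at most $\varepsilon^2Q/4$. ∎

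## C Proof of Theorem 3

**(a)** If $\mathcal E>r\gamma^2$, the filter $p\equiv1$ proves the claim. Otherwise, take $s_i\le s_j$ and put $D_t=p_{t,j}-p_{t,i}$. Then
$$D_t=A_t(s_i)\sum_l\xi_{t,l}D_{t-l}+\Big(1-\frac{A_t(s_i)}{A_t(s_j)}\Big)p_{t,j}.$$
The bracket lies between $0$ and $1-s_i^2/s_j^2\le2\log(s_j/s_i)$. Also $\gamma|p_{t,j}|\le n_t$ by (3). Solving the recursion and using Cauchy–Schwarz with (3),
$$|D_k|\le\frac{2\log(s_j/s_i)}{\gamma}\sum_t|G_t(s_i)|\,n_t\le\frac{2\log(s_j/s_i)}{\gamma}\cdot\frac{\sqrt{(k+1)r\mathcal E}}{\delta}.$$
So $p_k$ has the required Lipschitz constant. Clipping it to $[0,1]$ preserves that constant and does not increase $R$.

**(b)** Let $p\in\mathcal L(M)$ and $u=s_r/s$. On the spectrum, $u\in[\kappa^{-1/2},1]$. Extend $p$ to a $[0,1]$-valued function on $(0,1]$ that is $M$-Lipschitz in $\log u$. Then $up(u)$ extends to an odd, $2\pi$-periodic, $(M+1)$-Lipschitz function bounded by $1$.

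Jackson's theorem approximates this function uniformly within $CM/J$ by a sine polynomial $S(u)=\sum_{l=1}^Jc_l\sin(lu)$. With $J=\lceil C'M\sqrt\kappa/\varepsilon\rceil$, we have $|c_l|\le4$, and $|S(u)/u-p(u)|\le\varepsilon/4$ on the spectrum.

Put $N=\lceil32J^2/\varepsilon\rceil$, $\lambda=s_r^2/N^2$ and $\tau=u/N$. The ridge eigenvalue is $a=1/(1+\tau^2)$. The characteristic polynomial of (2) is $x^2-2ax+a$, whose roots are $\omega=1/(1-\mathrm i\tau)$ and $\bar\omega$. Hence
$$W_{t+l,t}=\sum_{h=0}^l\omega^h\bar\omega^{\,l-h}=\frac{\operatorname{Im}\omega^{l+1}}{a\tau},\qquad|W_{t+l,t}|\le l+1 .$$

Take $k=JN-1$. Set $b_{(J-l)N}=c_l/N$ for $1\le l\le J$, and all other $b_t$ to zero. Then
$$p_k=\frac1u\sum_{l=1}^Jc_l\operatorname{Im}\omega^{lN}.$$
Since $|\omega|\le1$ and $|\omega-e^{\mathrm i\tau}|\le2\tau^2$, we have $|\omega^{lN}-e^{\mathrm ilu}|\le2lu^2/N$. So $|p_k-S(u)/u|\le8J^2/N\le\varepsilon/4$.

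Lemma A.2 applies with $B=JN$ and $H=4J^2$. For the stated $\delta$, its error term is at most $\varepsilon^2Q/4$. ∎

## D Stable schedules for a frozen learner

In this section filters are polynomials in the eigenvalue $a$. With $a=\sin^2\phi$, put $h_D(a)=\sin^2(D\phi)/\sin^2\phi$. This is a polynomial of degree $D-1$, with $h_D(0)=D^2$ and $0\le h_D\le\min\{D^2,1/a\}$ on $[0,1]$.

**Proposition D.1.** *Let $p$ be a real polynomial of degree at most $mJ$ with $p(0)=0$. If $\delta\le(2mJ)^{-C}$, some $m$-teacher schedule with learner $A$ has*
$$\mathcal E\le R(p)+\delta^2\,49^J(2mJ)^C\|p\|_\infty^2\,Q .$$

*Proof.* Put $\Phi=ah_m(a)=(1-T_m(1-2a))/2$. It has degree $m$ and maps $[0,1]$ into itself. Every polynomial $q$ has a unique expansion $\sum_iq_i\Phi^i$ with $\deg q_i<m$. Define $\mathcal N(q)=\sum_i\|q_i\|_\infty$.

Evaluate all Chebyshev polynomials at $1-2a$. We have $\mathcal N(T_l)=1$ for $l<m$, and $\mathcal N(T_m)=3$. The identity $T_{l+m}=(2-4\Phi)T_l-T_{|l-m|}$ gives $\mathcal N(T_l)\le7^{\lfloor l/m\rfloor}$ by induction.

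Now let $q=p/a$. Markov's inequality gives $\|q\|_\infty\le2(mJ)^2\|p\|_\infty$, and the Chebyshev coefficients of $q$ are at most $2\|q\|_\infty$. So
$$p=a\sum_{i<J}q_i\Phi^i,\qquad\mathcal N(q)\le4(mJ)^3\,7^J\|p\|_\infty .$$

We run $J$ blocks of $m$ steps, for $i=J-1,\dots,0$. Block $i$ maps the latest model $v$, initially zero, to $\Phi(A)v+Aq_i(A)y$.

To build it, expand $h_m=\sum_{l<m}c_lU_l$ and $q_i=\sum_{l<m}c_l'U_l$. The $U_l$ are orthonormal for a probability measure, so $|c_l|\le m^2$ and $|c_l'|\le\|q_i\|_\infty$. Index the steps of the block by $l=0,\dots,m-1$, and use the labels
$$z_l=2(z_{l-1}-2f_{l-1})-z_{l-2}+c_{m-1-l}\,v+c'_{m-1-l}\,y,$$
where terms with negative local index are zero. When unrolled, $z_l$ is a combination of $y,v,f_0,\dots,f_{l-1}$, so it uses only the last $m$ models. Without errors, the Chebyshev recurrence gives $z_{m-1}=h_m(A)v+q_i(A)y$, as required.

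Since $|U_l|\le m$, the response to an error within its own block is at most $4m$. The response within a block to its input $v$ is at most $m^4$. A whole block multiplies its input by $\Phi\in[0,1]$. So Lemma A.2 applies with $B=4m^5$ and $H=2m^4\mathcal N(q)$. ∎

**Lemma D.2.** *Suppose $a_l-a_{l+1}\ge c_1/r$ for all $l<r$, and $a_j=\alpha\ge c_1$. Consider instance $j$.*

*(i) One teacher attains a gain of at least $c\min\{r,\log(1/\delta)\}$.*

*(ii) Let $P$ be a product of factors $a\,q(a)$, each with $q$ real and $\deg q<m$. Suppose $P(\alpha)=1$ and $|P(a_l)|\le e^{-c_1(a_l-\alpha)^2}$ for all $l$. Then $m$ teachers attain a gain of at least $c\min\{r,\delta^{-2/3}\}$.*

*The constant depends on $c_1$. In (ii) it also depends on $m$, the number of factors, and a bound on their coefficients.*

*Proof.* By (4), assume that $\delta$ is small. Recall that $Q=2r\gamma^2$.

(i) Let $D$ be the largest odd integer at most $\frac14\log(1/\delta)$. Put
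$$p(a)=\pm\frac a\alpha\cdot\frac{T_D(a-\alpha)}{D(a-\alpha)},$$
with the sign that makes $p(\alpha)=1$. Since $|T_D(x)|\le\min\{1,D|x|\}$ on $[-1,1]$, we have $|p(a)|\le\alpha^{-1}\min\{1,(D|a-\alpha|)^{-1}\}$. Hence $R(p)\le C\gamma^2(1+r/D)$. Apply Proposition D.1 with $m=1$ and $J=D$. As $49^D\le1/\delta$, its error term is at most $Q/D$.

(ii) One factor takes $m$ steps. From the latest model $v$, $m-1$ steps of pure distillation give $Av,\dots,A^{m-1}v$, up to errors. The last step uses the labels $q(A)v$, formed from these $m$ models.

Start from $z_0=y/\alpha$, and run through all the factors $S$ times. Then $p_k=(a/\alpha)P^S$, so $R(p_k)\le C\gamma^2(1+r/\sqrt S)$. After each factor, the future depends only on the latest model. Each complete cycle multiplies that model by $P$, and $|P|\le1$ on the spectrum. So Lemma A.2 applies with $B,H\le C$, and adds at most $C\delta^2Sr\gamma^2$. Take $S=\lfloor\delta^{-4/3}\rfloor$. ∎

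## E Proofs of Theorem 1 and Corollary 1

**Lemma E.1.** *Consider instance $j$ and a filter $p$. Attach real numbers $t_l$ to the coordinates. Let $I$ be an interval centered at $t_j$, of length at least $c_1$, in which every subinterval of length $h$ contains at least $c_1rh-1$ of the $t_l$. Let $P$ be a real polynomial of degree at most $D$, where $1\le D\le c_1^{-1}\log(1/\delta)$. Suppose that $|P|\le e^D$ on $I$ and*
$$\sum_{t_l\in I}(p_l-P(t_l))^2\,\mathbb Ey_l^2\le4\delta^2Q .$$
*Then, for small $\delta$, $R(p)\ge cr\gamma^2/D$, where $c$ depends only on $c_1$.*

*Proof.* Since $R(p)\ge\gamma^2/2$ always, assume that $r/D$ is large. We may also assume $R(p)\le r\gamma^2/4$, so that $p_j\ge1/2$. As $\mathbb Ey_j^2\ge Q/2$, we get $P(t_j)\ge1/2-3\delta\ge1/4$.

Rescale $I$ to $[-1,1]$, and put $\tilde P(u)=P(u)(1-u^2)^{11D}$. For $|u|\ge1/2$ we have $|\tilde P|\le e^D(3/4)^{11D}<1/4$. So the maximum of $|\tilde P|$ is at least $1/4$ and is attained in $(-1/2,1/2)$. By Bernstein's inequality, $|P|\ge|\tilde P|\ge1/8$ within distance $1/(70D)$ of the maximizer.

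That interval contains at least $cr/D$ of the $t_l$. Since $\mathbb Ey_l^2\ge\gamma^2$, we obtain $\|p\|_2\ge\sqrt r\,(c/\sqrt D-3\delta)$. Finally, $R(p)\ge\gamma^2\|p\|_2^2$. ∎

**Proof of Theorem 1(a).** Put $\varepsilon=r^{-1/2}$ and $M=12\kappa^2r^{5/2}\delta^{-3}$. Cover the values $\zeta_l+1/M$ by $O(\log M)$ disjoint intervals $[x,2x)$. On each one, a function in $\mathcal H(M)$ is within $M3^{-D}$ of its degree-$D$ Taylor polynomial at the midpoint. So $\mathcal A(M)$ lies within $\varepsilon$, entrywise, of a linear subspace $\mathcal V\subset\mathbb R^r$ of dimension at most $C\log^2(\kappa r/\delta)$. This subspace does not depend on $j$.

Take a schedule for instance $j$ with $\mathcal E\le Q$. We have $\varepsilon\sqrt Q=\sqrt2\gamma\le2\sqrt{\mathcal E}$. By Lemma B.1 with $i=1$, some $v\in\mathcal V$ has
$$\sqrt{R(v)}\le\sqrt{\mathcal E}+2\varepsilon\sqrt Q\le5\sqrt{\mathcal E}.$$
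Let $\ell_j$ be the $j$th diagonal entry of the orthogonal projection onto $\mathcal V$. Then $v_j^2\le\ell_j\|v\|_2^2$. By Cauchy–Schwarz,
$$1=\big((1-v_j)+v_j\big)^2\le\Big(\frac1r+\ell_j\Big)\big(r(1-v_j)^2+\|v\|_2^2\big)=\Big(\frac1r+\ell_j\Big)\frac{R(v)}{\gamma^2}.$$
So $\Gamma_1(j)\le25(1+r\ell_j)$. Average over $j$ and use $\sum_j\ell_j=\dim\mathcal V$. ∎

**Proof of Theorem 1(b).** For the stated $\lambda$, the eigenvalues of $A_\lambda$ lie in $[1/5,2/3]$ and have gaps $\asymp1/r$. Lemma D.2(i) gives the lower bound on $\Gamma_1$.

For $\Gamma_2$, apply Lemma D.2(ii) to
$$P(a)=\frac{a(2\alpha-a)}{\alpha^2}=1-\Big(1-\frac a\alpha\Big)^2 .$$
On the spectrum $a/\alpha\in[1/2,2]$, so $0\le P(a)\le e^{-(a-\alpha)^2}$.

For the upper bound, assume by (4) that $r$ and $1/\delta$ are large. Take a schedule with $\mathcal E\le Q$. Lemma B.1 with $i=\lceil r/6\rceil$ and $\varepsilon=\delta$ gives $F\in\mathcal H(M)$ with $M\le C\delta^{-5}$.

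The points $t_l=s_i^2/s_l^2-1$ have gaps $\asymp1/r$. For a constant $c_2>0$, we have $t_j\ge2c_2$ and $t_r\ge t_j+c_2$. On $I=[t_j-c_2,t_j+c_2]$, the degree-$D$ Taylor polynomial $P$ of $F$ at $t_j$ has error at most $M2^{-D}$. For $D=\lceil C\log(1/\delta)\rceil$, this error is at most $\delta$, and $|P|\le e^D$ on $I$. Lemma E.1 gives $\mathcal E\ge R(p_k)\ge cr\gamma^2/\log(1/\delta)$. Together with (4), this proves the claim. ∎

**Proof of Corollary 1.** Put $S=\operatorname{diag}(s_l)$ and $\lambda=s_1^2$. One generation maps $z$ to $A_Fz$, where
$$A_F=I-\lambda(SZS+\lambda I)^{-1}$$
and $Z$ is the second-moment matrix of $N$ standard Gaussian vectors in $\mathbb R^r$. The law of $Z$ is invariant under sign changes of coordinates, so $\bar A=\mathbb EA_F$ is diagonal.

Let $B=S(S^2+\lambda I)^{-1}$. The resolvent identity gives
$$A_F=A_\lambda+\lambda B(Z-I)B+\Xi,\qquad\|\Xi\|\le\|Z-I\|^2 .$$
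The standard Gaussian bound $(\mathbb E\|Z-I\|^4)^{1/2}\le Cr/N$, valid for $N\ge r$, controls $\Xi$. Also,
$$\operatorname{Var}(v^\top Zz)=\big(\|v\|^2\|z\|^2+\langle v,z\rangle^2\big)/N,$$
and the entries of $\sqrt\lambda B$ are $\asymp1$. For $N\ge Cr^2$ with $C$ large, it follows that
$$\operatorname{Var}(v^\top A_Fz)\asymp\frac{\|v\|^2\|z\|^2}N,\qquad\|\bar A-A_\lambda\|\le\frac{c}{r},$$
where $c$ is as small as we wish.

Thus $\bar A$ is the ridge matrix, with penalty $\lambda$, of a slightly perturbed design that is regular with constant $c_0/2$. The errors $(A_F-\bar A)z_t$ satisfy Remark 3.1 with $\delta_\pm^2\asymp r/N$. Apply Theorem 1(b), and note that $\log(N/r)\asymp\log N$. ∎

## F Proofs of Theorems 4 and 5

### F.1 A schedule forgets its past below $1/m^2$

The first lemma is a quantitative form of Lorentz's theorem [11, 9].

**Lemma F.1.** *Let $G$ be a polynomial of degree at most $mN$ that is divisible by $a^N$. Then*
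$$|G(a)|\le\|G\|_\infty\exp\big(-\tfrac23N(1-m^2a)^{3/2}\big)\qquad(0\le a\le m^{-2}),$$
*and $|G(a)|\le\|G\|_\infty$ for complex $|a|\le(em)^{-2}$.*

*Proof.* On $|a|=m^{-2}$, the growth bound gives $|G|\le e^{2N}\|G\|_\infty$. The maximum principle for $G/a^N$ then gives the second claim.

For $m=1$, $G$ is a monomial and the first claim is immediate. For $m\ge2$, put $\sigma=1/m$, $w_0=(1-\sigma)/(1+\sigma)$, and
$$a(w)=\frac{1+\sigma^2}2-\frac{1-\sigma^2}4\Big(w+\frac1w\Big)=\frac{(1+\sigma)^2(w-w_0)(1-w_0w)}{4w},$$
$$\Psi(w)=\frac{w-w_0}{(1-w_0w)\,w^m}.$$
The function $G(a(w))/\Psi(w)^N$ is holomorphic on the closed unit disc. On the unit circle, $a(w)\in[\sigma^2,1]$ and $|\Psi|=1$. Hence $|G(a(w))|\le\|G\|_\infty|\Psi(w)|^N$ inside.

As $w$ increases from $w_0$ to $1$, $a$ increases from $0$ to $\sigma^2$. Along this path,
$$w\frac{d\log\Psi}{dw}=\frac\sigma a-m,\qquad w\frac{da}{dw}=\sqrt{(\sigma^2-a)(1-a)}.$$
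Therefore
$$\frac{d\log\Psi}{da}=\frac{\sqrt{1-m^2a}}{a\sqrt{1-a}}\ge m^2\sqrt{1-m^2a}.$$
Integrate from $a$ to $\sigma^2$, where $\Psi=1$. ∎

**Lemma F.2.** *Let $\vartheta\in(0,1)$ and $\delta\le1/(2m)$, and put*
$$L=m\big\lceil1+12(1-\vartheta)^{-3/2}\log(1/\delta)\big\rceil .$$
*Suppose that each subinterval of $[0,1]$ of length $1/(4L^2)$ contains at least $\delta r$ eigenvalues of $A$. For each $m$-teacher schedule with $\mathcal E\le Q$, there is a real polynomial $P$ of degree at most $L$, with $P(0)=0$, such that*
$$\sum_{a_l\le\vartheta/m^2}(p_k(a_l)-P(a_l))^2\,\mathbb Ey_l^2\le\delta^2Q .$$
*On $[0,1]$ and on the disc $|a|\le(em)^{-2}$, it satisfies*
$$|P|\le18Lm^3\delta^{-3}\sqrt{Q/\mathbb E\|Ay\|^2}.$$

*Proof.* By Markov's inequality and the hypothesis, $\|q\|_\infty\le2\delta^{-1/2}\|q\|_{\rm av}$ whenever $\deg q\le L$. By its recursion, $W_{t,u}$ has degree at most $t-u$ and is divisible by $a^{\lceil(t-u)/m\rceil}$. So (3) gives
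$$n_t\|G_t\|_\infty\le2\delta^{-3/2}\sqrt Q\qquad(t\ge k-L). \tag{6}$$

The same recursion shows that $\xi_{t,i}=W_{t,t-i}'(0)$. The first identity in (3) gives $\delta n_{t-i}\|W_{t,t-i}\|_{\rm av}\le n_t$. By Markov's inequality in degree $m$,
$$|\xi_{t,i}|\,n_{t-i}\le4m^2\delta^{-3/2}n_t. \tag{7}$$
Taking $L^2$ norms in $b_tAy=Az_t-\sum_i\xi_{t,i}Af_{t-i}$ now gives
$$|b_t|\sqrt{\mathbb E\|Ay\|^2}\le9m^3\delta^{-3/2}n_t. \tag{8}$$

Put $T=k-L$ and $P=\sum_{t>T,\,t\ge0}b_t\,a\,G_t$. The bound on $|P|$ follows from (6), (8) and Lemma F.1.

If $T<0$, then $p_k=P$. Otherwise, treat the models up to time $T$ as inputs to the later steps. This gives
$$p_k-P=\sum_{t=T+1}^{T+m}a\,G_t\sum_{i=t-T}^m\xi_{t,i}\,p_{t-i}.$$
Each $G_t$ here satisfies Lemma F.1 with $N=\lceil(k-t)/m\rceil\ge L/m-1$. So $|G_t|\le\delta^8\|G_t\|_\infty$ on $[0,\vartheta/m^2]$.

There are at most $m^2$ terms, and $\|p_{t-i}\|_y\le n_{t-i}$. By (7) and (6), the $\|\cdot\|_y$-norm of $p_k-P$ on these coordinates is at most $8m^4\delta^5\sqrt Q\le\delta\sqrt Q$. ∎

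### F.2 Proof of Theorem 4

Taking $C$ large in condition 1 makes any fixed power of $2K$ smaller than $\delta^{-1/4}$. Also $Q\le2\|\mu\|^2$, and $\mathbb E\|Ay\|^2\ge\nu([1/2,1])\|\mu\|^2/4\ge cQ$.

**Lower bound.** Take a schedule with $\mathcal E\le Q$, and apply Lemma F.2 with $\vartheta=1/2$. Its hypothesis follows from condition 3, since $L=O(K)$. We get $|P|\le\delta^{-C_1}$ on $|a|\le(em)^{-2}$, where $C_1$ depends only on $\beta$ and $c_0$.

Put $x=(em)^{-2}/2$. On $[0,x]$, $P$ is within $\delta$ of its Taylor polynomial $\tilde P$ at zero of degree $D=O(\log(1/\delta))$. Since $1-\tilde P(0)=1$, Markov's inequality gives an interval $I\subset[0,x]$, of length $x/(4D^2)\ge c/K^2$, on which $|1-\tilde P|\ge1/2$. Keeping only the bias on $I$ and using condition 3,
$$\sqrt{\mathcal E}\ge\|\mu\|\big(\tfrac12\sqrt{\nu(I)}-\delta\big)-\delta\sqrt Q\ge\|\mu\|(cK^{-\beta}-3\delta)\ge c'\|\mu\|K^{-\beta}.$$

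**Upper bound.** Let $b=\lceil\beta\rceil$, and define
$$p=1-(1-a)\big(h_D(a)/D^2\big)^b .$$
Then $p(0)=0$, $\deg p\le bD$, and $0\le1-p\le\min\{1,(D^2a)^{-b}\}$ on $[0,1]$. Summing over dyadic ranges of $D^2a$ with condition 2 gives
$$R(p)\le C\|\mu\|^2D^{-2\beta}+r\gamma^2 .$$
Take $D=m\lfloor\log(1/\delta)/(4b)\rfloor\asymp K$, and apply Proposition D.1 with $J=bD/m$. Since $49^J\le1/\delta$, the error term is at most $\delta^{3/4}Q\le K^{-2\beta}Q$. ∎

**Comparison with exact steps.** The filters of exact $k$-step schedules are the polynomials of degree at most $k+1$ that vanish at zero. Let $1\le k\le K$. Markov's inequality gives $|1-p|\ge1/2$ on an interval of length $c/k^2$, so $R(p)\ge c\|\mu\|^2k^{-2\beta}$. The polynomial above with $D=\lfloor(k+1)/b\rfloor$ gives the matching upper bound. If this $D$ is zero, the zero filter does.

### F.3 Proof of Theorem 5

By (4), assume that $\delta$ is small. The bound $1+\delta^{-2}$ is also part of (4).

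**Below the threshold.** Lemma D.2(i) gives the lower bound on the gain. For the upper bound, choose $\vartheta\in(m^2\alpha,1)$ and a fixed interval $I\subset[0,\vartheta/m^2]$ centered at $\alpha$.

In Lemma F.2 we have $L=O(\log(1/\delta))$. An interval of length $1/(4L^2)$ contains at least $c_0r/(4L^2)-1\ge\delta r$ eigenvalues, because $r\ge1/\delta$. Also $\mathbb E\|Ay\|^2\ge\alpha^2Q/2$. So the lemma gives a polynomial $P$ of degree at most $L$ with $\|P\|_\infty\le\delta^{-C}$. Lemma E.1, with $t_l=a_l$ and $D=\lceil C'\log(1/\delta)\rceil$, gives $\mathcal E\ge cr\gamma^2/\log(1/\delta)$.

**Above the threshold.** Here $m\ge2$. It suffices to construct the polynomial required by Lemma D.2(ii).

For an integer $N$, let
$$u(\phi)=\sin^{2N}\!\phi\ C^{(2N)}_{2(m-1)N}(\cos\phi),$$
where $C^{(2N)}_{2(m-1)N}$ is the Gegenbauer polynomial of degree $2(m-1)N$. That polynomial is even and has only real zeros. So $u(\phi)=T(\sin^2\phi)$, where
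$$T(a)=\text{const}\cdot a^N\prod_{l=1}^{(m-1)N}(a-x_l),\qquad x_l\in\mathbb R .$$
Thus $T$ is a product of $N$ factors $a\,q(a)$, each with $q$ real of degree $m-1$. By [18, Eq. (4.7.11)],
$$u''+Vu=0,\qquad V(\phi)=4m^2N^2-\frac{2N(2N-1)}{\sin^2\phi}.$$

The function $V$ is strictly increasing on $(0,\pi/2]$. Near zero, $u$ and $u'$ are positive, and they stay positive while $V\le0$. Where $V>0$, the function $u^2+u'^2/V$ has derivative $-u'^2V'/V^2$, so it is strictly decreasing. Hence the first critical point $\phi_*>0$ of $u$ is the unique maximizer of $|u|$ on $[0,\pi/2]$. Moreover, $u''(\phi_*)=-V(\phi_*)u(\phi_*)<0$.

Choose $0<\phi_1<\phi_2<\pi/2$ with $1/m^2<\sin^2\phi_1<\sin^2\phi_2=\alpha$. On $[\phi_1,\phi_2]$ we have $V\ge cN^2$. By Sturm comparison, $u$ vanishes in this interval once $N$ is large enough in terms of $m$ and $\alpha$. Fix such an $N$. Then $x_*=\sin^2\phi_*<\alpha$.

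Define
$$P(a)=\frac{T(ax_*/\alpha)}{T(x_*)}.$$
It factors in the same way as $T$. For $a\in[0,1]$, the argument $ax_*/\alpha$ lies in $[0,1]$. So on $[0,1]$, $|P|$ has its unique maximum $P(\alpha)=1$, and $P''(\alpha)<0$. By compactness, $|P(a)|\le e^{-c(a-\alpha)^2}$ on $[0,1]$. Lemma D.2(ii) and $r\ge1/\delta$ give $\Gamma_m^A(j)\ge c\,\delta^{-2/3}$. ∎
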